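# Nonlinearity Forces Noise: Bayes Risk Bounds for Infinitely Divisible Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a nonlinear predictor can gain over an affine one when the input and the label are jointly infinitely divisible (ID). If the input has a density, zero Gaussian component and bounded jumps, we prove that the best affine predictor is within a constant factor of the Bayes risk, with one constant for all labels. For self-decomposable inputs in $\mathbb R^d$ with identity covariance and jumps of length at most $R$, we determine the order of the worst such factor. It is bounded independently of $d$ for $R<1$, of order $\ln d$ for $R=1$, and of order $d^{R^2-1}$ for $R>1$. As a consequence, we obtain a risk bound that compares ordinary least squares with every measurable predictor.

## 1 Introduction

Infinitely divisible (ID) distributions describe quantities that accumulate from many independent contributions, such as counts, insurance claims and asset returns. Zhang and Tao (2011) proposed them as a model for supervised learning. They assume that the whole sample point, input and label together, is ID with zero Gaussian component. From the deviation inequalities of Houdré (2002) they derive covering number bounds, which become explicit when the Lévy measure has bounded support. These bounds concern the estimation error. The approximation error, and with it the question of which prediction problems the model contains, is left open.

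Let $X\in\mathbb R^d$ be the input and $Y\in\mathbb R$ the label. The risk of a predictor $g$ is $L(g)=\mathrm E(Y-g(X))^2$. We compare

$$L^*:=\inf_{g\text{ measurable}}L(g)\qquad\text{and}\qquad L_{\rm aff}:=\inf_{g\text{ affine}}L(g).$$

Without assumptions, $L^*$ can vanish while $L_{\rm aff}$ does not. For Gaussian pairs the two are equal. For ID pairs the regression function is usually nonlinear, and the labels compatible with one input typically form an infinite-dimensional family.

Several earlier results are related. Hardin, Samorodnitsky and Taqqu (1991) computed regression functions of stable pairs. Akyol, Viswanatha and Rose (2012) characterized exact linearity of the optimal estimator under additive noise. The closest work is the projection inequality of Johnson and Barron (2004, Proposition 2.1), which extends a lemma of Brown (1982). Applied to two independent halves of a scalar ID input, it bounds $L_{\rm aff}/L^*$ in terms of the Fisher information and the Poincaré constant of a half. Johnson (2020) studied the associated spectral gap. The projection inequality gives no bound when the Fisher information is infinite, which our assumptions allow, and it does not identify the dependence on the dimension.

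In this paper, we show that an ID problem can be nonlinear only to the extent that it is noisy. Our results are the following.

- For an input with a density and bounded jumps, $L_{\rm aff}/L^*$ is bounded uniformly over all ID labels. The density need not have any regularity.
- For standardized self-decomposable inputs, we give matching upper and lower bounds on the worst ratio. It is dimension-free exactly when the jump bound is smaller than one standard deviation.
- In that regime, least squares with $O(d)$ samples is within a constant factor of the Bayes risk.

The first result comes from a compactness argument on Poisson space. For the second, we apply the score argument of Johnson and Barron on a suitable event, and we control the score by running a randomized Kaczmarz iteration through the scales of the jumps.

Section 2 fixes the model, and Section 3 states the comparison inequalities. Section 4 gives the risk bound, and Section 5 discusses the dependence on the dimension. Section 6 contains the proofs, and Section 7 concludes.

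## 2 Infinitely Divisible Learning Problems

We refer to Sato (1999) for background. Throughout, $X$ is a square-integrable ID vector with zero Gaussian component and Lévy measure $\nu$. The Euclidean norm is $|\cdot|$. We say that $X$ has *jumps bounded by $R$* if $\nu\{|u|>R\}=0$. It is *standardized* if it has mean zero and covariance $\int uu^{\mathsf T}\nu(du)=I$.

**Definition 2.1** *An ID label for $X$ is a square-integrable real variable $Y$ such that $(X,Y)$ is ID. We write $\Lambda(X)$ for the smallest $\Lambda\ge1$ such that*

$$L_{\rm aff}\le\Lambda L^*$$

*for every ID label, and set $\Lambda(X)=\infty$ if there is no such constant.*

The label may have unbounded jumps and a Gaussian component. The number $\Lambda(X)$ depends only on the law of $X$ and is invariant under invertible affine maps.

**Definition 2.2** *The vector $X$ is self-decomposable if, for each $c\in(0,1)$, it has the law of $cX+X_c$ for some $X_c$ independent of $X$.*

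Equivalently (Sato, 1999, Theorems 15.10 and 17.5), there is a measure $\rho$ on $\mathbb R^d\setminus\{0\}$ such that

$$\int f\,d\nu=\int_0^\infty\!\!\int f(e^{-s}v)\,\rho(dv)\,ds\qquad(f\ge0).\tag{1}$$

If $X$ is standardized with jumps bounded by $R$, then

$$\rho\{|v|>R\}=0,\qquad\int vv^{\mathsf T}\rho(dv)=2I.\tag{2}$$

Examples include stable and gamma laws with their large jumps removed, and all linear images of independent families of these. Another example is the *Dickman variable* with parameter $\theta$. It is the sum of the points of a Poisson process with intensity $\theta\,du/u$ on $(0,1)$.

## 3 Comparison Inequalities

**Theorem 3.1** *If $X$ has a density and bounded jumps, then $\Lambda(X)<\infty$.*

Let $g^*$ be the regression function and $g_{\rm aff}$ the best affine predictor. The theorem says that

$$\mathrm E\big(g^*(X)-g_{\rm aff}(X)\big)^2\le(\Lambda(X)-1)\,\mathrm E\operatorname{Var}(Y\mid X).$$

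In particular, every noiseless ID label is affine in $X$. Neither hypothesis can be dropped.

**Example 3.2** (a) Let $X=N_1+\sqrt2N_2$ and $Y=N_1$, where $N_1,N_2$ are independent Poisson variables of mean $t$. Then $L^*=0<L_{\rm aff}$.

(b) Let $X$ be the sum of Poisson jumps with intensity $u^{-1}$ on $(0,1]$ and $u^{-4}$ on $(1,\infty)$. It has a density and finite variance. Let $Y$ count the jumps larger than $b$. As $b\to\infty$, we have $L_{\rm aff}=b^{-3}/3-O(b^{-4})$. Since the Lévy tail is regularly varying, $\Pr\{X>b\}\sim b^{-3}/3$ (Embrechts, Goldie and Veraverbeke, 1979). The predictor $\mathbf 1\{x>b\}$ therefore has risk

$$\Pr\{X>b\}-\Pr\{Y\ge1\}+O(b^{-6})=o(b^{-3}),$$

and $\Lambda(X)=\infty$.

Example (a) also shows that the constant in Theorem 3.1 cannot be uniform. Add $\epsilon$ times an independent Dickman variable to $X$. The new input has a density, and its standardized jump bound is small when $t$ is large. As $\epsilon\to0$, the affine risk stays bounded below, while $L^*\to0$ because bounded continuous predictors are dense in $L^2$. For self-decomposable inputs, a uniform bound does exist.

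Let $\Lambda(d,R)$ be the supremum of $\Lambda(X)$ over standardized self-decomposable $X\in\mathbb R^d$ with jumps bounded by $R$. Put

$$\Psi(d,R):=\int_1^{d+1}x^{R^2-2}\,dx.$$

**Theorem 3.3** *For every $R_0\ge1$ there are constants $c,C>0$, depending only on $R_0$, such that for all $d\ge1$ and $0<R\le R_0$,*

$$cR^2\,\Psi(d,R)\ \le\ \Lambda(d,R)-1\ \le\ CR^2\,\Psi(d,R).\tag{3}$$

The coordinates of $X$ need not be independent. Both theorems extend to vector labels, by applying them to each linear functional of the label.

## 4 Risk Bound Relative to the Bayes Risk

Let $\hat g_N$ minimize the empirical squared loss over affine functions, based on $N$ independent copies of $(X,Y)$. Combining Definition 2.1 with the analysis of least squares by Oliveira (2013) gives the following bound.

**Theorem 4.1** *Let $X$ be standardized with jumps bounded by $R$ and $\Lambda(X)<\infty$. Let $Y$ be an ID label and $\delta\in(0,1)$. If $N\ge784(3+R^2)(d+1+2\ln(4/\delta))$, then with probability at least $1-\delta$,*

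$$L(\hat g_N)\le\Big(1+\frac{8(d+1+R^2)}{\delta N}\Big)\,\Lambda(X)\,L^*.\tag{4}$$

The comparison class in (4) consists of all measurable functions, and no covering number appears. Theorems 3.1 and 3.3 control the factor $\Lambda(X)$.

## 5 Asymptotic Behavior

Evaluating $\Psi$ gives three regimes for fixed $R$ as $d\to\infty$.

| Jump bound | Order of $\Lambda(d,R)-1$ |
|---|---|
| $R<1$ | $R^2/(1-R^2)$ |
| $R=1$ | $\ln d$ |
| $R>1$ | $d^{R^2-1}$ |

The constants in the first two rows are absolute. Since (3) is uniform in $R$, it also describes the transition, which takes place in the window $|R-1|=O(1/\ln d)$.

Suppose that the input is observed at time $t$ of a Lévy process whose law at time $1$ is as in Theorem 3.3. Its standardized jump bound is $R/\sqrt t$. Hence, for $t>R^2$ and in every dimension,

$$L_{\rm aff}\le\Big(1+\frac{CR^2}{t-R^2}\Big)L^*$$

with an absolute constant $C$. For $t\le R^2$, no dimension-free bound holds.

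## 6 Proofs of Main Results

### 6.1 Poisson Method

We may assume that $\mathrm EX=0$. Let $\eta$ be a Poisson process with intensity $\nu$, and let $\tilde\eta(h)$ be the compensated integral of $h\in L^2(\nu)$. Thus $X=\tilde\eta(u)$. We use $\|\cdot\|$ for the norms of both $L^2(\nu)$ and $L^2(\Pr)$, so that $\|\tilde\eta(h)\|=\|h\|$. Adding a point $u$ to $\eta$ increases $\tilde\eta(h)$ by $h(u)$.

We use three standard facts (Last and Penrose, 2017).

- **(P1)** For $F\ge0$, Mecke's formula gives $\mathrm E\sum_{u\in\eta}F(u,\eta)=\int\mathrm EF(u,\eta+\delta_u)\,\nu(du)$.
- **(P2)** For square-integrable $F(\eta)$, put $f(u)=\mathrm E[F(\eta+\delta_u)-F(\eta)]$. Then $\tilde\eta(f)$ is the orthogonal projection of $F$ on the space of compensated integrals. In particular, $\|f\|^2\le\operatorname{Var}F$.
- **(P3)** The joint cumulant of $\tilde\eta(h_1),\dots,\tilde\eta(h_k)$, for $k\ge2$ and bounded $h_j\in L^2(\nu)$, is $\int h_1\cdots h_k\,d\nu$.

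Let $\mathcal L\subset L^2(\nu)$ be the space of linear functions.

**Lemma 6.1** *$\Lambda(X)$ is the smallest $\Lambda\ge1$ such that*

$$\operatorname{dist}(h,\mathcal L)^2\le\Lambda\,\|\tilde\eta(h)-g(X)\|^2\tag{5}$$

*for all $h\in L^2(\nu)$ and all $g$ with $g(X)\in L^2$.*

**Proof.** Each $\tilde\eta(h)$ is an ID label, with affine risk $\operatorname{dist}(h,\mathcal L)^2$.

Conversely, take the Lévy–Itô decomposition of an ID pair $(X,Y)$. Its Gaussian part affects only $Y$. Its jumps $(u,v)$ with $u\ne0$ form a marking of $\eta$. Let $h(u)$ be the conditional mean of the mark $v$. Then $h\in L^2(\nu)$ and

$$Y=\mathrm EY+\tilde\eta(h)+\zeta,\qquad\mathrm E[\zeta\mid\eta]=0.$$

The term $\zeta$ adds $\mathrm E\zeta^2$ to the risk of every predictor, which preserves an inequality with constant $\Lambda\ge1$. ■

### 6.2 Proof of Theorem 3.1

Let $\mu$ be the law of $X$, $p$ its density, and $\mu_u$ the law of $X+u$. By (P1), $\int\Pr\{p(X+u)=0\}\,\nu(du)=0$. Hence $\mu_u\ll\mu$ for $\nu$-almost every $u$.

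The map $u\mapsto\mu_u$ is continuous in total variation. So $\mu_u\ll\mu$ for all $u$ in the compact set $\operatorname{supp}\nu\subset\mathbb R^d$, and by compactness there is $\epsilon_0>0$ such that

$$\mu(B)\le\epsilon_0\ \Longrightarrow\ \mu_u(B)\le\tfrac14\quad\text{for all }u\in\operatorname{supp}\nu.\tag{6}$$

Suppose that $\Lambda(X)=\infty$. Subtracting linear parts in Lemma 6.1, we find $h_n,g_n$ such that, with $Y_n=\tilde\eta(h_n)$ and $r_n=Y_n-g_n(X)$,

$$\|h_n\|\le1,\qquad\operatorname{dist}(h_n,\mathcal L)\to1,\qquad\|r_n\|\to0.\tag{7}$$

We show that $(h_n)$ has a limit point and that this limit point is linear.

*Step 1: large values.* Let $A_n=\{|h_n|>M\}$, so that $\nu(A_n)\le M^{-2}$. By Chebyshev's inequality and (6), we can fix $M$ such that the event

$$\{\eta(A_n)=0,\ |Y_n|\le M/4,\ |g_n(X+u)|\le M/4\}$$

has probability at least $1/2$ for all $n$ and all $u\in\operatorname{supp}\nu$. For $u\in A_n$, on this event $|r_n(\eta+\delta_u)|\ge|h_n(u)|/2$. By (P1),

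$$\|r_n\|^2\ge\mathrm E\big[r_n^2\mathbf 1_{\eta(A_n)=1}\big]=\int_{A_n}\mathrm E\big[r_n(\eta+\delta_u)^2\mathbf 1_{\eta(A_n)=0}\big]\nu(du)\ge\frac18\int_{A_n}h_n^2\,d\nu.$$

We may therefore set $h_n=0$ on $A_n$ without losing (7). Now $|h_n|\le M$, and (P3) gives $\mathrm EY_n^4\le3+M^2$. If $g_n^b$ denotes $g_n$ clipped to $[-b,b]$, then $F_{n,b}:=Y_n-g_n^b(X)$ satisfies

$$\|F_{n,b}\|\le\|r_n\|+\sqrt{3+M^2}/b.\tag{8}$$

*Step 2: small jumps.* For $0<\delta'<\delta$, put $w=h_n^+\mathbf 1\{\delta'<|u|\le\delta\}$. Let $\xi$ be an independent Poisson process with the finite intensity $w\nu$, and let $Z$ be the sum of its points. Then

$$\mathrm E|Z|^2=\Big|\int uw\,d\nu\Big|^2+\int|u|^2w\,d\nu\le(1+M)\int_{|u|\le\delta}|u|^2\,d\nu.$$

Consequently $\mathrm E\|p(\cdot-Z)-p\|_{L^1}\le\omega(\delta)$, where $\omega$ does not depend on $n$ or $\delta'$, and $\omega(\delta)\to0$ as $\delta\to0$.

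The law of $\eta+\xi$ has density $e^{-\int w\,d\nu}\prod_{u\in\eta}(1+w(u))$ with respect to the law of $\eta$. This density has variance $e^{\|w\|^2}-1<4$. By Cauchy–Schwarz,

$$2\|F_{n,b}\|\ge\mathrm EF_{n,b}(\eta+\xi)-\mathrm EF_{n,b}(\eta)\ge\|w\|^2-b\,\omega(\delta).$$

Let $\delta'\to0$, and repeat the argument for $(-h_n,-g_n)$. Using (8), and letting $n\to\infty$, $\delta\to0$ and $b\to\infty$ in this order, we obtain

$$\lim_{\delta\to0}\limsup_n\|h_n\mathbf 1_{|u|\le\delta}\|=0.\tag{9}$$

*Step 3: compactness.* Split $X=X^{>}+X^{\le}$ according to whether a jump is longer than $\delta$. The law of $X^{>}$ has an atom and $X$ has a density, so $X^{\le}$ has a density. For fixed $b$ and $\delta$, the functions $\phi_n(x)=\mathrm Eg_n^b(x+X^{\le})$ are therefore uniformly bounded and equicontinuous. Hence $\{\phi_n(X^{>})\}$ is relatively compact in $L^2$.

Conditioning $F_{n,b}$ on the long jumps gives

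$$\|Y_n-\phi_n(X^{>})\|\le\|h_n\mathbf 1_{|u|\le\delta}\|+\|F_{n,b}\|.$$

By (8) and (9), the set $\{Y_n\}$ is totally bounded. Along a subsequence, $h_n\to h$, where $\operatorname{dist}(h,\mathcal L)=1$ and $\tilde\eta(h)=g(X)$ for some measurable $g$.

*Step 4: the limit is linear.* Let $P=\{p>0\}$. By (P1), there is a set $U$ of full $\nu$-measure such that, for each $u\in U$ and Lebesgue-almost every $x\in P$,

$$x+u\in P,\qquad g(x+u)=g(x)+h(u).$$

By iteration, if $a=u_1+\dots+u_k$ with $u_j\in U$, then $g(x+a)=g(x)+\sum_jh(u_j)$ almost everywhere on $P$. The sum thus depends only on $a$. So $h|_U$ extends to a homomorphism on the additive group $\mathbb G$ generated by $U$.

Write $t\in\mathbb G$ as a difference $a-a'$ of two such sums. For almost every $x\in P\cap(P-t)$,

$$g(x+t)+h(a')=g(x+a)=g(x)+h(a),$$

that is, $g(x+t)-g(x)=h(t)$. As $t\to0$, we have $\Pr\{X+t\in P\}\to1$ and $g(X+t)\to g(X)$ in probability, because $X$ has a density. Hence $h$ is continuous on $\mathbb G$ and extends continuously to its closure.

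In a suitable basis, a closed subgroup of $\mathbb R^d$ is $\mathbb R^j\times\mathbb Z^k\times\{0\}$. Every continuous real homomorphism on such a group is the restriction of a linear function. Thus $h\in\mathcal L$, a contradiction. ■

### 6.3 Proof of the Upper Bound in Theorem 3.3

Assume (1) and (2). For a function $q:[0,\infty)\to[0,1]$, let $\nu_q$ be defined by (1) with $q(s)\,ds$ in place of $ds$, and put $Q(s)=\int_0^sq$. Let $(s_i,v_i)$ be the points of a Poisson process with intensity $q(s)\,ds\,\rho(dv)$. Set

$$u_i=e^{-s_i}v_i,\qquad S=\sum_iu_iu_i^{\mathsf T}.$$

The sum converges because $\mathrm E\operatorname{tr}S\le d$.

The first lemma uses the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009). The use of such an iteration to build a representation of a vector is in the spirit of Gross (2011).

**Lemma 6.2** *Let $0<\theta\le2/R^2$ and $T>0$. Put $\epsilon=e^{-2T}/(2\theta)$ and $\mathcal G_T=\{S\succeq\epsilon I\}$. Then*

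$$\Pr(\mathcal G_T^c)\le4d\,e^{-\theta Q(T)},\tag{10}$$

$$\mathrm E[S^{-1}\mathbf 1_{\mathcal G_T}]\preceq\Big(\theta^2\int_0^Te^{2s-\theta Q(s)}ds+4\theta e^{2T-\theta Q(T)}\Big)I.\tag{11}$$

**Proof.** First let $\rho$ be finite. Start from $w_0=w\in\mathbb R^d$ and visit the points with $s_i\le T$ in increasing order of $s_i$, setting

$$w_{s_i}=w_{s_i-}-\tfrac\theta2\langle v_i,w_{s_i-}\rangle v_i.$$

This produces the representation

$$w=w_T+\sum_ia_iu_i,\qquad a_i=\tfrac\theta2e^{s_i}\langle v_i,w_{s_i-}\rangle.\tag{12}$$

Since $\theta|v_i|^2\le2$, each step decreases the squared norm by at least $\frac\theta2\langle v_i,w_{s_i-}\rangle^2$. Telescoping gives

$$\sum_ia_i^2\le\tfrac\theta2e^{2T}|w|^2.\tag{13}$$

The compensation formula and (2) give $\frac d{ds}\mathrm E|w_s|^2\le-\theta q(s)\,\mathrm E|w_s|^2$. Therefore

$$\mathrm E|w_s|^2\le e^{-\theta Q(s)}|w|^2,\qquad\mathrm E\sum_ia_i^2\le\frac{\theta^2}2|w|^2\int_0^Te^{2s-\theta Q(s)}ds.\tag{14}$$

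Write $w_T=\Pi w$ for a random matrix $\Pi$. By (14), $\mathrm E\|\Pi\|_{\rm HS}^2\le de^{-\theta Q(T)}$. If $\|\Pi\|_{\rm HS}\le1/2$, then (12) and (13) show that, for every $w$,

$$\tfrac12|w|^2\le\sum_ia_i\langle u_i,w\rangle\le\sqrt{\theta/2}\;e^T|w|\,(w^{\mathsf T}Sw)^{1/2}.$$

Thus $\mathcal G_T$ holds, and Markov's inequality gives (10).

Next, take the inner product of (12) with $(S+\epsilon I)^{-1}w$ and apply Cauchy–Schwarz. This gives

$$w^{\mathsf T}(S+\epsilon I)^{-1}w\le\sum_ia_i^2+|w_T|^2/\epsilon.$$

On $\mathcal G_T$ we have $S^{-1}\preceq2(S+\epsilon I)^{-1}$, so (14) implies (11).

For infinite $\rho$, run the iteration only on the points with $|v_i|>\delta$. The same proof gives (10) and (11) with $Q$ replaced by $(1-o(1))Q$ as $\delta\to0$. Passing to the limit finishes the proof. ■

The integrand in (11) explains the threshold. The squared residual decays at rate $2/R^2$, while the cost of using smaller jumps grows at rate $2$.

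The next lemma combines the score argument of Johnson and Barron (2004) with integration by parts in the jump sizes, an idea that goes back to Bismut (1983).

**Lemma 6.3** *Let $0\le\kappa<1$, $\tau(s)=\max\{e^{-s},\kappa\}$ and $q=1-\tau$. Let $\mathcal G$ be an event determined by the points $(s_i,v_i)$, with $\Pr(\mathcal G)\ge1/2$, on which $S$ is invertible. Suppose that $4\pi^2\,\mathrm E[S^{-1}\mid\mathcal G]\preceq JI$.*

*(a) If $\kappa>0$, then $\Lambda(X)\le4/\kappa+4R^2J$.*

*(b) If $\Pr(\mathcal G)=1$, then $\Lambda(X)\le1+2R^2J$.*

**Proof.** *Splitting the jumps.* Give the points independent marks $b_i$ with density $2\sin^2(\pi b)$ on $(0,1)$. The points $b_iu_i$ form a Poisson process $\eta_2$ with intensity $\nu_{\bar q}$. Here $\bar q(s)=\mathrm Eq(s+\ln b_1)$, with $q=0$ on $(-\infty,0)$. As $q$ is nondecreasing, $\bar q\le q$.

Let $\eta_1$ be an independent Poisson process with intensity $\nu':=\nu_{1-\bar q}\ge\nu_\tau$. We may then take $\eta=\eta_1+\eta_2$, and correspondingly $X=X_1+X_2$. Given the points $(s_i,v_i)$, the vector $X_2$ equals $\sum_i(b_i-\frac12)u_i$ plus a constant.

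*A score.* The function $\beta(b)=-2\pi\cot(\pi b)$ satisfies

$$\mathrm E\beta(b_i)=0,\qquad\mathrm E\beta(b_i)^2=4\pi^2,\qquad\mathrm E[\beta(b_i)f(b_i)]=\mathrm Ef'(b_i)$$

for $f\in C^1[0,1]$. On $\mathcal G$, define $W=S^{-1}\sum_i\beta(b_i)u_i$. The series converges in $L^2$ given the points. Write $\mathrm E_{\mathcal G}$ for expectation conditional on $\mathcal G$.

By density, it suffices to prove (5) when $g$ is a constant plus a smooth function of compact support. Integrating by parts in each $b_i$, we obtain

$$\mathrm E_{\mathcal G}W=0,\qquad\mathrm E_{\mathcal G}WW^{\mathsf T}\preceq JI,\qquad\mathrm E_{\mathcal G}[g(x+X_2)W]=\nabla\phi(x),$$

where $\phi(x)=\mathrm E_{\mathcal G}\,g(x+X_2)$. For $r=\tilde\eta(h)-g(X)$, it follows that

$$\mathrm E_{\mathcal G}[r\mid\eta_1]=\tilde\eta_1(h)-\phi(X_1)+\text{const},\qquad\mathrm E_{\mathcal G}[rW\mid\eta_1]=-\nabla\phi(X_1)+\text{const}.$$

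We have $\mathrm E_{\mathcal G}r^2\le2\|r\|^2$. Testing against unit vectors also gives $|\mathrm E_{\mathcal G}[rW\mid\eta_1]|^2\le J\,\mathrm E_{\mathcal G}[r^2\mid\eta_1]$. Put $H(u)=\mathrm E\phi(X_1+u)-\mathrm E\phi(X_1)$. Applying (P2) for $\eta_1$ to both conditional expectations yields

$$\int(h-H)^2d\nu'\le2\|r\|^2,\qquad\int|\nabla H(u)-\nabla H(0)|^2\,\nu'(du)\le2J\|r\|^2.\tag{15}$$

*Integration along rays.* Let $\Delta(u)=H(u)-\langle\nabla H(0),u\rangle$. Since $H(0)=0$,

$$\Delta(e^{-s}v)=\int_s^\infty e^{-t}\langle v,\nabla H(e^{-t}v)-\nabla H(0)\rangle\,dt.$$

For $|v|\le R$, Cauchy–Schwarz gives

$$\Delta(e^{-s}v)^2\le R^2e^{-s}\int_0^\infty e^{-t}|\nabla H(e^{-t}v)-\nabla H(0)|^2dt.$$

Integrate with respect to $ds\,\rho(dv)$, and use $e^{-t}\le\tau(t)$ and (15). The result is

$$\operatorname{dist}(H,\mathcal L)^2\le2R^2J\|r\|^2.\tag{16}$$

In case (a), $\nu'\ge\kappa\nu$, so $\|h-H\|^2\le2\|r\|^2/\kappa$. Together with (16), this proves (a).

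In case (b), $H(u)=\mathrm Eg(X+u)-\mathrm Eg(X)$. Put $r_0=\tilde\eta(H)-g(X)+\mathrm Eg(X)$. By (P2), $\|r\|^2\ge\|h-H\|^2+\|r_0\|^2$. Applying (16) to the pair $(H,\,g-\mathrm Eg(X))$, we get

$$\operatorname{dist}(h,\mathcal L)\le\|h-H\|+\sqrt{2R^2J}\,\|r_0\|\le\sqrt{1+2R^2J}\,\|r\|.\qquad■$$

**Proof of the upper bound.** Here and in Section 6.4, $c$ and $C$ depend only on $R_0$. Put $\ell=\ln(d+1)$, so that $\Psi=\int_0^\ell e^{(R^2-1)t}dt$.

*Case 1: $R^2<\max\{1/2,\,1-1/\ell\}$.* Here $(1-R^2)\ell\ge\frac12\ln2$, and hence $\Psi\ge1/(4(1-R^2))$. Take $\kappa=0$ and $\theta=\min\{2/R^2,4\}$. Then $Q(s)\ge s-1$ and $\theta-2\ge2(1-R^2)$.

Letting $T\to\infty$ in Lemma 6.2 shows that $S$ is almost surely invertible and

$$\mathrm ES^{-1}\preceq\frac{\theta^2e^\theta}{\theta-2}\,I.$$

Lemma 6.3(b) gives $\Lambda(X)-1\le CR^2/(1-R^2)\le4CR^2\Psi$.

*Case 2: $R^2\ge\max\{1/2,\,1-1/\ell\}$.* Here $\Psi\ge\ell/e$. Take

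$$\theta=2/R^2\le4,\qquad T=2+\ln(8d)/\theta,\qquad\kappa=1/T.$$

Then $Q(s)\ge s-2$ on $[0,T]$, so (10) gives $\Pr(\mathcal G_T)\ge1/2$. Substituting $t=\theta s$ in (11), we may apply Lemma 6.3 with

$$J=C\Big(\int_0^{\theta T}e^{(R^2-1)t}dt+e^{(R^2-1)\theta T}\Big).$$

We have $\ell\le\theta T\le\ell+11$, and the integrand varies by a bounded factor on $[\ell-\ln2,\ell+11]$. Hence $J\le C\Psi$. Also $1/\kappa\le C\ell\le C\Psi$. Lemma 6.3(a) gives $\Lambda(X)\le C\Psi\le2CR^2\Psi$. ■

### 6.4 Proof of the Lower Bound in Theorem 3.3

Let $D_1,D_2,\dots$ be independent Dickman variables with parameter $\theta=2/R^2$. Each has variance $1/R^2$.

*A quadratic predictor.* We use the test function of Johnson (2020, Lemma 3.3). Let $X$ have coordinates $R(D_j-\mathrm ED_j)$. Their cumulants are $k_2=1$, $k_3=2R/3$ and $k_4=R^2/2$. With superscript $(1)$ denoting the first coordinate, set

$$h(u)=(u^{(1)})^2-k_3u^{(1)},\qquad F=(X^{(1)})^2-k_3X^{(1)}-1.$$

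Then $h\perp\mathcal L$ and $a:=\|h\|^2=k_4-k_3^2=R^2/18$. By (P2) and (P3), $\mathrm E[F\tilde\eta(h)]=a$ and $\mathrm EF^2=2+a$. The best multiple of $F$ predicts $\tilde\eta(h)$ with risk $2a/(2+a)$. Hence

$$\Lambda(d,R)\ge1+a/2=1+R^2/36.\tag{17}$$

*A hidden location parameter.* Now let $R^2\ge1/2$, $m=d+1$ and $\alpha=1/\theta=R^2/2$. Let $O$ be a $d\times m$ matrix whose rows form an orthonormal basis of $(1,\dots,1)^\perp$. With $D=(D_1,\dots,D_m)$, put

$$X=R\,OD,\qquad Y=\frac1m\sum_{j=1}^mD_j.$$

The input is standardized and self-decomposable, with jumps bounded by $R$. The pair is ID and uncorrelated, so $L_{\rm aff}=1/(R^2m)$.

Let $\Xi=\sum_ka_kD_{(k)}$ be a combination of the increasing order statistics with $\sum_ka_k=1$. The difference $Y-\Xi$ is unchanged when a constant is added to all the $D_j$. It is therefore a function of $X$, and

$$L^*\le\operatorname{Var}\Xi.\tag{18}$$

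This is a nonregular location problem, whose rates for fixed $\theta$ are classical (Woodroofe, 1972; Ibragimov and Has'minskii, 1981). We need an estimate that is uniform across $\theta=2$.

Let $p_0=\Pr\{D_1\le1\}$. It is bounded below by an absolute constant, because $\theta\le4$. For $x\le1$, the probability of no jump in $(x,1)$ is $x^\theta$, and the smaller jumps sum to a copy of $xD_1$. Thus

$$\Pr\{D_1\le x\}=p_0x^\theta\qquad(0\le x\le1).$$

Assume that $m\ge4/p_0$. Set $n=\lfloor p_0m/2\rfloor$ and $A=\sum_{k\le n}k^{-2\alpha}$. Choose $a_k=k^{-2\alpha}/A$ for $k\le n$, and $a_k=0$ otherwise.

Let $U_{(k)}$ be the uniform order statistics obtained by applying the distribution function to the $D_{(k)}$. On $\{U_{(n)}<p_0\}$, the statistic $\Xi$ equals

$$\Xi':=p_0^{-\alpha}\sum_{k\le n}a_kU_{(k)}^\alpha.$$

The complementary event has probability at most $e^{-p_0m/8}$, by the binomial Chernoff bound. Since $0\le\Xi\le\sum_jD_j$ and $0\le\Xi'\le p_0^{-\alpha}$, Cauchy–Schwarz gives

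$$\mathrm E(\Xi-\Xi')^2\le Cm^2e^{-p_0m/16}\le Cm^{-2\alpha}/A.\tag{19}$$

Uniformly for bounded $t\ge0$ and $1\le k\le m$,

$$\mathrm EU_{(k)}^t=\frac{\Gamma(k+t)\Gamma(m+1)}{\Gamma(k)\Gamma(m+1+t)}=(k/m)^te^{O(1/k)}.$$

For $i\le k$, the ratio $U_{(i)}/U_{(k)}$ is independent of $U_{(k)}$. Therefore

$$\operatorname{Cov}(U_{(i)}^\alpha,U_{(k)}^\alpha)=\frac{\mathrm EU_{(i)}^\alpha}{\mathrm EU_{(k)}^\alpha}\operatorname{Var}U_{(k)}^\alpha\le Cm^{-2\alpha}i^\alpha k^{\alpha-1}.$$

As $\alpha\ge1/4$, summation gives

$$\operatorname{Var}\Xi'\le\frac{Cm^{-2\alpha}}{A^2}\sum_{i\le n}i^{-\alpha}\sum_{k\ge i}k^{-\alpha-1}\le\frac{Cm^{-2\alpha}}A.\tag{20}$$

Because $n\ge cm$, we have $A\ge c\int_1^mk^{-R^2}dk$. Combining (18)–(20) and substituting $x=m/k$,

$$\Lambda(d,R)\ge c\,m^{R^2-1}\int_1^mk^{-R^2}dk=c\,\Psi(d,R).\tag{21}$$

*Combining the two examples.* If $R^2<1/2$ or $m<4/p_0$, then $\Psi\le C$. So whenever $\Psi$ exceeds a sufficiently large constant, (21) applies and gives $\Lambda(d,R)-1\ge c\Psi/2$. Below that constant, (17) suffices. Since $R\le R_0$, the lower bound in (3) follows. ■

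### 6.5 Proof of Theorem 4.1

We use Theorem 3.1 of Oliveira (2013). Suppose that $\xi\in\mathbb R^k$ satisfies $\mathrm E\xi\xi^{\mathsf T}=I$ and $\mathrm E\langle w,\xi\rangle^4\le K^2|w|^4$ for all $w$, where $K>1$. Then, with probability at least $1-\delta'$, the empirical second moment matrix $\hat\Sigma$ of $N$ independent copies satisfies

$$\hat\Sigma\succeq\Big(1-7K\sqrt{(k+2\ln(2/\delta'))/N}\Big)I.$$

Take $\xi=(1,X)$. By (P3), $\mathrm E\langle w,X\rangle^4\le(3+R^2)|w|^4$, so $K^2=4(3+R^2)$ is admissible. The assumption on $N$ gives $\hat\Sigma\succeq I/2$ with probability at least $1-\delta/2$.

Let $\varepsilon=Y-g_{\rm aff}(X)$. Then $\mathrm E\varepsilon\xi=0$, and $(X,\varepsilon)$ is ID, with Lévy measure $\bar\nu$, say. Apply the fourth cumulant formula after removing the large jumps of $\varepsilon$, and then use Fatou's lemma. This gives

$$\mathrm E\varepsilon^2|X|^2\le d\,\mathrm E\varepsilon^2+\int|u|^2v^2\,\bar\nu(du,dv)\le(d+R^2)L_{\rm aff}.$$

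By Markov's inequality, $z=N^{-1}\sum_n\varepsilon_n\xi_n$ satisfies $|z|^2\le2(d+1+R^2)L_{\rm aff}/(\delta N)$ with probability at least $1-\delta/2$. On the intersection of the two events,

$$L(\hat g_N)=L_{\rm aff}+|\hat\Sigma^{-1}z|^2\le L_{\rm aff}+4|z|^2.$$

The inequality $L_{\rm aff}\le\Lambda(X)L^*$ now gives (4). ■

## 7 Conclusion

Joint infinite divisibility strongly restricts a learning problem. When the input has a density and bounded jumps, the nonlinear part of the regression function is controlled by the noise in the label. For self-decomposable inputs, the worst relative gain from nonlinear prediction has order $R^2\int_1^{d+1}x^{R^2-2}dx$, with a transition at $R=1$. Our results concern the squared loss, and the constants in Theorem 3.3 are not uniform as $R\to\infty$. It remains open which unbounded Lévy measures give a finite ratio.
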